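# On the Capacity–Speed Trade-off of the Sparse Modern Hopfield Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of growth of the number of rapidly attracting fixed points of the sparse modern Hopfield model with $M$ stored patterns. Hu et al. (2023) obtain fast retrieval and a capacity exponential in the dimension by storing one pattern per memory. We show that this accounting is optimal for exact one-step retrieval, and that it is exponentially far from optimal at every other speed. Let $N_\rho(M)$ be the largest number of fixed points near which one update multiplies the error by at most $\rho$. Then $N_0(M)=M$, whereas $\ln N_\rho(M)=\Theta_\rho(M)$ for every $\rho\in(0,1)$. The base of this exponential is strictly below $2$ for every $\rho<1$, and it tends to $1$ as $\rho\to0$. We also construct explicit sparse binary patterns with $\exp(M^{1-o(1)})$ nearly orthogonal attractors at $\rho=1/\ln M$. Each of these is retrieved with high probability from a half-masked or noisy query.

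## 1 Introduction

We study how far two guarantees of the sparse modern Hopfield model, large capacity and fast convergence, can be improved together.

Modern Hopfield models are associative memories whose update is an attention layer (Ramsauer et al., 2021). Hu et al. (2023) replace softmax by sparsemax (Martins and Astudillo, 2016) and derive the corresponding energy. They give a capacity bound exponential in the dimension $d$ (their Lemma 3.1) and a fast-convergence guarantee for well-separated patterns. Santos et al. (2024) show that retrieval can be exact after one update.

In these results each memory is a row of the key matrix, so exponentially many memories require an exponentially large layer. The dynamics can also have attractors that mix many stored patterns. When the patterns are learned, as in the `SparseHopfieldLayer` of Hu et al., these mixtures can serve as memories too. We ask whether they can be both numerous and fast. There are three difficulties.

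**(C1) Mixing slows retrieval.** The Jacobian at a fixed point is the scatter matrix of the active patterns. Fast retrieval needs this matrix to be small, while every inactive pattern must stay below the sparsemax threshold.

**(C2) Products do not work.** The usual source of exponentially many attractors is a product of small blocks. Such products cannot have a contraction factor below $1/2-o(1)$ (Remark 2.1).

**(C3) Counting supports gives weak upper bounds.** The supports of attractors form an antichain. This gives only $O(2^M/\sqrt M)$, whatever the speed.

The question is therefore:

> With $M$ stored patterns, how many attractors can the sparse Hopfield model retrieve at a prescribed rate?

**Contributions.**

- **Exponential capacity at every speed.** For every $\rho>0$, there are $O_\rho(d)$ patterns in $\mathbb R^d$ with $\Omega_\rho(e^d)$ attractors of contraction factor at most $\rho$ (Theorem 3.1).
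- **Upper bounds of the same order.** We have $N_0(M)=M$ and $N_\rho(M)\le eM^2e^{2\rho M}$ for $\rho<1/2$. For every $\rho<1$ we improve the antichain bound by an exponential factor (Theorem 3.2).
- **An explicit model with vanishing contraction factor.** Low-degree polynomials on lines give $\exp(M^{1-o(1)})$ attractors with $\rho=1/\ln M$, which tolerate random masking and noise (Theorem 4.1).

**Organization.** Section 2 describes the local structure of attractors. Section 3 gives the bounds for fixed $\rho$, and Section 4 the explicit construction. Section 5 concludes. Appendix A covers related work and limitations, and Appendix B contains the proofs.

**Notations.** The stored patterns are the columns $\xi_1,\dots,\xi_M$ of $\Xi\in\mathbb R^{d\times M}$, and $[M]=\{1,\dots,M\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $I$ for the identity matrix.

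## 2 Fast Attractors of the Sparse Hopfield Model

### 2.1 Retrieval Dynamics and Contraction Factor

For $\beta>0$, the retrieval dynamics of Hu et al. is
$$\mathcal T(x)=\Xi\,\mathrm{Sparsemax}(\beta\,\Xi^{\mathsf T}x).$$
Sparsemax is the Euclidean projection onto the probability simplex. It has the form $\mathrm{Sparsemax}(z)=[z-\tau\mathbf 1]_+$, where $\tau$ makes the entries sum to one. The *support* of $x$ is the set of patterns that receive positive weight.

**Definition 2.1 ($\rho$-Attractor).** Let $0\le\rho<1$. A point $x^\star$ is a *$\rho$-attractor* if $\|\mathcal T(x)-x^\star\|\le\rho\|x-x^\star\|$ for all $x$ in a neighborhood of $x^\star$. We write $N_\rho(M)$ for the largest number of $\rho$-attractors over all $d$, $\Xi\in\mathbb R^{d\times M}$ and $\beta>0$.

The case $\rho=0$ is exact retrieval in one update. For a set $S\subseteq[M]$ of size $\kappa\ge1$, put
$$\bar\xi_S=\frac1\kappa\sum_{\mu\in S}\xi_\mu,\qquad J_S=\beta\sum_{\mu\in S}(\xi_\mu-\bar\xi_S)(\xi_\mu-\bar\xi_S)^{\mathsf T}.$$
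Let $U_S$ be the open set of queries $x$ with
$$\beta\langle\xi_\mu-\bar\xi_S,x\rangle>-\frac1\kappa\quad(\mu\in S),\qquad \beta\langle\xi_\mu-\bar\xi_S,x\rangle<-\frac1\kappa\quad(\mu\notin S).\tag{2.1}$$

**Lemma 2.1 (Local Structure).**

1. Every $x\in U_S$ has support $S$, and $\mathcal T(x)=\bar\xi_S+J_Sx$. In particular, a fixed point in $U_S$ is a $\rho$-attractor if $\|J_S\|\le\rho$.
2. If a $\rho$-attractor has support $S$, then $\|J_S\|\le\rho$.
3. If $\|J_A\|<1$, then at most one fixed point has its support inside $A$.

*Proof.* See Appendix B.1. ∎

### 2.2 Supports of Fast Attractors

**Lemma 2.2 (Overlap).** The supports $S,S'$ of two distinct $\rho$-attractors satisfy
$$|S\cap S'|\le\rho\,(|S|+|S'|).$$

*Proof Sketch.* A larger overlap would force $\|J_{S\cup S'}\|<1$. Appendix B.2 has the details. ∎

**Remark 2.1 (The Barrier at One Half).** Take the patterns $\pm e_1,\dots,\pm e_d$ and $\beta=\rho\in(1/2,1)$. By Lemma 2.1, each point of $\{\pm1/d\}^d$ is a $\rho$-attractor, which gives $2^{M/2}$ of them. In this example, as in any product of many bounded blocks, two supports differ in only $O(1)$ elements. Lemma 2.2 then forces $\rho\ge1/2-o(1)$. Below $1/2$, the supports must form an error-correcting code.

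## 3 Fundamental Limits of Capacity at a Given Speed

We split the problem into two questions.

- **(A)** Does exponential capacity survive below $\rho=1/2$?
- **(B)** How much capacity must be given up for speed?

The answer to (A) is yes, for every positive $\rho$.

**Theorem 3.1 (Exponential Capacity at Every Speed).** Let $0<\rho\le1/2$, $t=e^{9+18/\rho}$ and $Q=e^{9+t^2/2}$. For every $M\ge2Q$, there are $M$ patterns in dimension $d=\lfloor M/Q\rfloor$ and a value of $\beta$ for which the number of $\rho$-attractors is at least
$$\frac{e^{d}}{2t^2}.$$

*Proof Sketch.* We draw Gaussian patterns and count the sets of $d$ patterns that lie in a thin slab at distance about $t$ from the origin. Roughly $t^d$ such sets lie beyond all other patterns in expectation. A contraction factor $\rho$ also requires an empty gap of width $O(1/(\rho t))$ below the slab. This gap costs a factor $e^{-O(d/\rho)}$ that does not depend on $t$, so a large $t$ pays for it. Appendix B.3 has the details. ∎

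The next theorem addresses (B).

**Theorem 3.2 (Capacity Upper Bounds).** For every $M\ge1$:

1. $N_0(M)=M$.
2. $N_\rho(M)\le eM^2e^{2\rho M}$ for $0\le\rho<1/2$.
3. $N_\rho(M)\le 7\cdot2^{(1-c(1-\rho)^4)M}$ for $0\le\rho<1$, where $c=1/40000$.

*Proof Sketch.* The first two parts follow from Lemma 2.2. For the third, consider the effect on $J_S$ of adding one inactive pattern. If many patterns have a small effect, we can add linearly many of them at once while keeping the norm below $1$. Then $S$ has exponentially many supersets that contain no other support. If many patterns have a large effect, they can be recognized as inactive from a partial description of $S$, so $S$ is compressible. Appendix B.4 has the details. ∎

**Corollary 3.3.** For every fixed $\rho\in(0,1)$,
$$1<\liminf_{M\to\infty}N_\rho(M)^{1/M}\le\limsup_{M\to\infty}N_\rho(M)^{1/M}<2.$$
Both limits tend to $1$ as $\rho\to0$.

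*Proof.* Combine the two theorems, noting that $N_\rho(M)$ is nondecreasing in $\rho$. ∎

Thus $K$ attractors require $K$ stored patterns if retrieval must be exact in one update. At any fixed positive contraction factor, $\Theta_\rho(\log K)$ patterns are necessary and sufficient.

## 4 An Explicit Model with Vanishing Contraction Factor

Theorem 3.1 is an existence result, and its hypothesis $M\ge 2Q$ requires $\rho=\Omega(1/\ln\ln M)$. We now give explicit patterns with a much smaller contraction factor. We test them against the two kinds of corruption used in the experiments of Hu et al., masking and additive noise.

**Definition 4.1 (Randomly Corrupted Query).** A *randomly corrupted query* for $x^\star$ is $x_0=\theta x^\star+\eta$, where $\theta\in[1/2,1]$ is fixed and the coordinates of $\eta$ are independent, with
$$\mathbb E\,e^{s\eta_i}\le e^{s^2\|x^\star\|_\infty^2/2}\qquad\text{for all } s\in\mathbb R.$$

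One example is obtained by erasing each coordinate independently with probability $1/2$. Another is obtained by adding Gaussian noise of standard deviation $\|x^\star\|_\infty$ to every coordinate.

**Theorem 4.1 (Explicit Fast Attractors).** Fix $a\ge1$ and $\varepsilon>0$, and let $\rho=(\ln M)^{-a}$. For all large $M$ there are $M$ explicit $0/1$ patterns, all with the same number $q=(\ln M)^{O(1)}$ of ones, in dimension $d\le qM$, together with a value of $\beta$ and a set $\mathcal X$ of $\rho$-attractors, such that:

1. **Capacity.** $|\mathcal X|\ge\exp(M^{1/a-\varepsilon})$.
2. **Separation.** The points of $\mathcal X$ have equal norms, and their pairwise cosine similarities are $o(1)$.
3. **Retrieval.** For every $x^\star\in\mathcal X$ and every randomly corrupted query $x_0=\theta x^\star+\eta$, with probability $1-M^{-\omega(1)}$,
$$\|\mathcal T^j(x_0)-x^\star\|\le\rho^j\|\eta\|\qquad\text{for all } j\ge1.$$

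*Proof Sketch.* We choose an expanding family of lines in a vector space over $\mathbb F_q$. A stored pattern is the graph of a low-degree polynomial on one line. Every function that has low degree on all these lines gives an attractor, and expansion makes its Jacobian small. Products of Hankel determinants supply enough such functions. Appendix B.5 has the details. ∎

For $a=1$, the exponent $1-\varepsilon$ cannot be replaced by $1$, since Theorem 3.2 gives $\ln N_\rho(M)=O(M/\ln M)$.

**Remark 4.1 (Role of Sparsity).** In this construction each active pattern has a very large number of inactive competitors. Sparsemax sets all of them to zero once the score gap exceeds $1/\kappa$, however many there are. Hu et al. point to this independence of $M$ as a benefit of sparsity in their discussion of the large-$M$ limit.

## 5 Conclusion

The number of attractors of the sparse modern Hopfield model jumps from linear to exponential in $M$ as soon as exact one-step retrieval is relaxed to geometric convergence at any rate. Speed still has a cost, since the base of the exponential tends to $1$ as $\rho\to0$. An explicit model retains almost exponential capacity while its contraction factor vanishes.

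# Appendix

## A Related Works and Limitations

**Capacity per stored pattern.** Krotov and Hopfield (2021) interpret stored patterns as hidden neurons, and their capacity is linear in the number of these neurons. Several works exceed that count by changing the model. Chaudhuri and Fiete (2017) implement expander codes with local constraint subnetworks. Santos et al. (2024) replace the simplex by a structured polytope. Hoover et al. (2025) use an Epanechnikov energy, and Shafiei Kafraj et al. (2026) use threshold neurons. We keep the continuous update of Hu et al. (2023), with its single global normalization.

**Quadratic forms on the simplex.** Fixed points of $\mathcal T$ correspond to KKT points for maximizing $p^{\mathsf T}(\beta\Xi^{\mathsf T}\Xi-I)p$ on the simplex. Every symmetric matrix arises this way up to a positive factor. Such forms can have exponentially many strict local maxima, and Sperner's theorem bounds their number (Broom et al., 1993; Bomze et al., 2018). The published exponential lower bounds that we know use products, so Remark 2.1 applies to them. We know of no earlier exponential family with $\rho<1/2$, and of no earlier exponential improvement of the Sperner bound for every fixed $\rho<1$.

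**Sources of the techniques.** Counting metastable states by their first moment is classical (Gardner, 1986). The factor $t^d$ behind Theorem 3.1 also governs the number of facets of Gaussian polytopes (Böröczky et al., 2024).

The functions in Theorem 4.1 form a Tanner code (Tanner, 1981), specifically a partially lifted Reed–Solomon code (Guo et al., 2012; Frank-Fischer et al., 2017). The idea of using minors to obtain many functions that are affine along an expanding set of directions comes from Mao (2026). Leading terms of products of Hankel minors were studied by Conca (1998). We use products of multivariate Hankel minors to make the dimension of the code almost linear in its length.

### A.1 Limitations

The attractors are determined by the construction. They are not arbitrary prescribed memories, and other attractors may coexist with them. The retrieval guarantee in Theorem 4.1 covers random corruption only.

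The dependence on $\rho$ is not sharp. For $\rho<1/2$ and large $M$, our bounds place $M^{-1}\ln N_\rho(M)$ between $\exp(-e^{45/\rho})$ and $2\rho+o(1)$, so the results are asymptotic. The saving in Theorem 3.2(3) vanishes as $\rho\to1$. It therefore does not lower the base $2$ for unrestricted quadratic forms on the simplex.

## B Proofs of Main Text

Replacing $\xi_\mu$ and $x$ by $\sqrt\beta\,\xi_\mu$ and $\sqrt\beta\,x$ reduces any model to one with $\beta=1$, without changing supports, the matrices $J_S$ or contraction factors. We use this normalization in B.1, B.2 and the upper bounds of B.4.

### B.1 Lemma 2.1

*Part 1.* Put $\tau=\langle\bar\xi_S,x\rangle-1/\kappa$. By (2.1), the numbers $\langle\xi_\mu,x\rangle-\tau$ are positive exactly on $S$, and their sum over $S$ is one. Their positive parts are therefore the sparsemax weights. Multiplying by $\Xi$ gives $\bar\xi_S+J_Sx$.

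*Part 2.* Let
$$\phi(x)=\max_p\Big\{\langle p,\Xi^{\mathsf T}x\rangle-\tfrac12\|p\|^2\Big\},$$
where $p$ ranges over the simplex. The maximizer is $\mathrm{Sparsemax}(\Xi^{\mathsf T}x)$, so $\nabla\phi=\mathcal T$ by Danskin's theorem. Let $x$ be a $\rho$-attractor with weights $p$. Integrating the gradient gives, for small $u$,
$$\phi(x+u)\le\phi(x)+\langle x,u\rangle+\tfrac\rho2\|u\|^2.$$

Let $\delta$ be the orthogonal projection of $\Xi^{\mathsf T}u$ onto the vectors that are supported on $S$ and sum to zero. Then $\|\delta\|^2=u^{\mathsf T}J_Su$, and $p+\delta$ lies in the simplex for small $u$. The vector $\Xi^{\mathsf T}x-p$ is constant on $S$, so it is orthogonal to $\delta$. Using $p+\delta$ in the definition of $\phi$ gives
$$\phi(x+u)\ge\phi(x)+\langle x,u\rangle+\tfrac12\|\delta\|^2.$$
Hence $J_S\preceq\rho I$.

*Part 3.* Let $x=\Xi p$ and $x'=\Xi p'$ be fixed points supported in $A$. Projection onto a convex set is firmly nonexpansive, so
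$$\|p-p'\|^2\le\langle p-p',\Xi^{\mathsf T}(x-x')\rangle=\|\Xi(p-p')\|^2\le\|J_A\|\,\|p-p'\|^2.$$
The last step uses that $p-p'$ is supported on $A$ and sums to zero. Thus $p=p'$. ∎

### B.2 Lemma 2.2

Let $C=S\cap S'$, and assume $s=|C|\ge1$. Fix a unit vector $u$, put $z_\mu=\langle\xi_\mu,u\rangle$, and write $\bar z_A$ for the mean of $z$ over $A$. By Cauchy–Schwarz,
$$(\bar z_C-\bar z_S)^2\le\Big\|\frac{\mathbf 1_C}{s}-\frac{\mathbf 1_S}{|S|}\Big\|^2\sum_{\mu\in S}(z_\mu-\bar z_S)^2=\Big(\frac1s-\frac1{|S|}\Big)u^{\mathsf T}J_Su.$$
With Lemma 2.1(2), this gives
$$\sum_{\mu\in S}(z_\mu-\bar z_C)^2=u^{\mathsf T}J_Su+|S|(\bar z_C-\bar z_S)^2\le\frac{\rho|S|}{s}.$$
The same bound holds for $S'$. Since the mean minimizes the sum of squared deviations,
$$u^{\mathsf T}J_{S\cup S'}u\le\sum_{\mu\in S\cup S'}(z_\mu-\bar z_C)^2\le\frac{\rho(|S|+|S'|)}{s}.$$
Lemma 2.1(3) gives $\|J_{S\cup S'}\|\ge1$, and the claim follows. ∎

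### B.3 Theorem 3.1

Put $L=18/\rho$, so that $t=e^{9+L}$ and $Q=te^{t^2/2-L}$. Let $\kappa=d=\lfloor M/Q\rfloor\ge2$ and $\beta=\rho/(17\kappa)$. Draw the patterns independently from $N(0,I_\kappa)$, and fix a set $S$ of size $\kappa$.

Write $\bar\xi=\bar\xi_S$. Let $R$ be the matrix with columns $\xi_\mu-\bar\xi$ for $\mu\in S$, so that $J_S=\beta RR^{\mathsf T}$. We have $R\mathbf 1=0$, and the restriction of $R$ to $\mathbf 1^\perp$ is a standard Gaussian matrix independent of $\bar\xi$. Put
$$u=\bar\xi/\|\bar\xi\|,\qquad z=R^{\mathsf T}u,\qquad R_0=(I-uu^{\mathsf T})R.$$
Given $\bar\xi$, the vector $z$ is standard Gaussian in $\mathbf 1^\perp$ and independent of $R_0$. Also $R^{\mathsf T}R=zz^{\mathsf T}+R_0^{\mathsf T}R_0$.

**Step 1: three events for the patterns in $S$.**

*(E1)* $t\le\|\bar\xi\|\le t+1/t$.

The density of $\|\bar\xi\|$ at $h$ is $c_\kappa h^{\kappa-1}e^{-\kappa h^2/2}$, where $c_\kappa=2(\kappa/2)^{\kappa/2}/\Gamma(\kappa/2)\ge1$. Since $(t+1/t)^2/2\le t^2/2+2$,
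$$\Pr(\mathrm{E1})\ge t^{\kappa-2}e^{-\kappa(t^2/2+2)}.$$

*(E2)* $\|R_0\|\le4\sqrt\kappa$.

A standard Gaussian $m\times n$ matrix has expected norm at most $\sqrt m+\sqrt n$ (Davidson and Szarek, 2001). By Markov's inequality, (E2) has conditional probability at least $1/2$. On (E2), the operator $A=I-\beta R_0^{\mathsf T}R_0$ on $\mathbf 1^\perp$ satisfies $I/2\preceq A\preceq I$.

*(E3)* The vector $y=A^{-1}z$ lies in $Y=\{y\in\mathbf 1^\perp:\|y\|_\infty\le1/t\}$.

The set $Y$ contains the orthogonal projection of the cube $[-1/(2t),1/(2t)]^\kappa$ onto $\mathbf 1^\perp$. This cube has volume $t^{-\kappa}$ and diameter $\sqrt\kappa/t$. Hence
$$\mathrm{vol}_{\kappa-1}(Y)\ge t^{1-\kappa}/\sqrt\kappa\ge(\sqrt2\,t)^{-\kappa}.$$
We have $\det A\ge2^{-\kappa}$. On $AY$ we have $\|z\|\le\|y\|\le\sqrt\kappa$, so the density of $z$ is at least $(2\pi e)^{-\kappa/2}$ there. Since $2\sqrt2\sqrt{2\pi e}<12$, the conditional probability of (E3) is at least $(12t)^{-\kappa}$.

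**Step 2: the candidate fixed point.** Assume (E1)–(E3). Then
$$\|J_S\|\le\beta\big(\|z\|^2+\|R_0\|^2\big)\le17\beta\kappa=\rho.$$
Let $x=(I-J_S)^{-1}\bar\xi$. Then $x=\bar\xi+J_Sx$ and $\|x\|\ge\|\bar\xi\|\ge t$.

The vector $w=R^{\mathsf T}x$ has entries $\langle\xi_\mu-\bar\xi,x\rangle$ for $\mu\in S$, and
$$w=(I-\beta R^{\mathsf T}R)^{-1}R^{\mathsf T}\bar\xi=\|\bar\xi\|\,(A-\beta zz^{\mathsf T})^{-1}z=\frac{\|\bar\xi\|\,y}{1-\beta\langle z,y\rangle}.$$
Here $0\le\beta\langle z,y\rangle\le\beta\kappa\le1/34$, so $\|w\|_\infty\le2$. Since $2\beta<1/\kappa$, the conditions (2.1) hold for all $\mu\in S$.

**Step 3: the other patterns.** We have $\|x\|^2=\langle\bar\xi,x\rangle+\beta\|w\|^2$. For $\nu\notin S$, condition (2.1) therefore reads
$$\langle\xi_\nu,x\rangle<\|x\|^2-\beta\|w\|^2-17/\rho.$$
Since $\beta\|w\|^2<1/\rho$ and $\|x\|\ge t$, it suffices that
$$\langle\xi_\nu,x/\|x\|\rangle\le s:=t-L/t.$$

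The point $x$ depends only on the patterns in $S$, so the left sides are independent standard Gaussians given those patterns. As $s\ge t/2$ and $s^2/2\ge t^2/2-L$, each of them exceeds $s$ with probability at most
$$\frac{e^{-s^2/2}}{s\sqrt{2\pi}}\le\frac{e^{L-t^2/2}}{t}=\frac1Q.$$
Since $M\le2Q\kappa$, none exceeds $s$ with probability at least $(1-1/Q)^M\ge4^{-M/Q}\ge16^{-\kappa}$. In that case $x\in U_S$, and Lemma 2.1(1) shows that $x$ is a $\rho$-attractor with support $S$.

**Step 4: counting.** There are $\binom M\kappa\ge Q^\kappa$ choices of $S$, and different supports give different attractors. The expected number of $\rho$-attractors is thus at least
$$Q^\kappa\cdot t^{\kappa-2}e^{-\kappa(t^2/2+2)}\cdot\frac12\cdot(12t)^{-\kappa}\cdot16^{-\kappa}=\frac1{2t^2}\Big(\frac{e^7}{192}\Big)^\kappa\ge\frac{e^\kappa}{2t^2}.$$
Some choice of patterns has at least this many. ∎

### B.4 Theorem 3.2

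By Lemma 2.1, distinct $\rho$-attractors have distinct supports, so it suffices to count supports.

*Part 1.* By Lemma 2.2, the supports of $0$-attractors are disjoint, so there are at most $M$. Orthonormal patterns with $\beta=2$ attain this number.

*Part 2.* Fix a support size $\kappa$, and let $s=\lfloor2\rho\kappa\rfloor+1\le\kappa$. By Lemma 2.2, each set of size $s$ lies in at most one support of size $\kappa$. The number of such supports is therefore at most
$$\binom Ms\Big/\binom\kappa s\le\Big(\frac{eM}\kappa\Big)^{s}\le eM\,e^{2\rho M},$$
where we used $(eM/\kappa)^\kappa\le e^M$. Summing over $\kappa$ proves the claim.

*Part 3.* We use Corollary 1.5 of Marcus, Spielman and Srivastava (2015) in the following form.

> If $\sum_ju_ju_j^{\mathsf T}\preceq\Lambda I$ and $\|u_j\|^2\le\delta$ for all $j$, then for every integer $r\ge1$ the indices can be partitioned into $r$ parts $D$, each satisfying $\big\|\sum_{j\in D}u_ju_j^{\mathsf T}\big\|\le(\sqrt{\Lambda/r}+\sqrt\delta)^2$.

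The published statement assumes that the sum equals $I$. The form above follows by rescaling and adding short vectors.

**Lemma B.1.** Let $0<\eta\le1$. Given vectors $v_1,\dots,v_n$, put $V_A=\sum_{j\in A}v_jv_j^{\mathsf T}$. Let $\mathcal B$ be a family of subsets of $[n]$ such that

- (i) $\|V_B\|\le1-\eta$ for every $B\in\mathcal B$;
- (ii) every set $A$ with $\|V_A\|<1$ contains at most one member of $\mathcal B$.

Then $|\mathcal B|\le3\cdot2^{n-\eta^3n/520}$.

*Proof.* Assume that $\mathcal B$ is nonempty. Call an index *popular* if it belongs to at least a quarter of the members. The binary entropy of $1/4$ is below $0.82$. If more than $n/8$ indices are unpopular, subadditivity of entropy gives $\log_2|\mathcal B|\le n-n/50$, and we are done.

Suppose instead that at most $n/8$ indices are unpopular. By (i), every popular index has $\|v_j\|\le1$. Averaging (i) over $\mathcal B$ gives
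$$\sum_{j\text{ popular}}v_jv_j^{\mathsf T}\preceq4I.$$
By Hoeffding's inequality, at most $2^ne^{-n/32}$ sets have more than $5n/8$ elements. Every other member $B$ omits at least $n/4$ popular indices.

For a set $A$ with $\|V_A\|<1$, put $\ell_j(A)=v_j^{\mathsf T}(I-V_A)^{-1}v_j$. Call a popular index $j\notin B$ *light* for $B$ if $\ell_j(B)\le1-\eta/2$, and *heavy* otherwise. Let $\mathcal B_1$ consist of the members with at least $n/8$ light indices, and $\mathcal B_2$ of those with at least $n/8$ heavy indices. It remains to bound these two families.

*Many light indices.* Fix $B\in\mathcal B_1$, and put $u_j=(I-V_B)^{-1/2}v_j$ for each light $j$. Apply the partition theorem with $\Lambda=4/\eta$, $\delta=1-\eta/2$ and $r=\lceil64/\eta^3\rceil\le65/\eta^3$. Every part has norm at most
$$\big(\eta/4+\sqrt{1-\eta/2}\big)^2<1.$$
The largest part $D$ has at least $\eta^3n/520$ elements and satisfies $\|V_{B\cup D}\|<1$. By (ii), none of the $2^{|D|}$ sets between $B$ and $B\cup D$ contains another member. These collections are therefore disjoint for different $B$, and $|\mathcal B_1|\le2^{n-\eta^3n/520}$.

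*Many heavy indices.* Let $B$ be uniform on $\mathcal B_2$, assuming this family is nonempty. Independently, form $R\subseteq[n]$ by including each index independently with probability $\epsilon=\eta^3/4$. Call $j\in R$ *excluded* if $\ell_j(B\setminus R)>1-\eta$.

An excluded index is not in $B$. Indeed, for $j\in B\cap R$, condition (i) gives
$$v_jv_j^{\mathsf T}\preceq(1-\eta)I-V_{B\setminus R}\preceq(1-\eta)(I-V_{B\setminus R}),$$
so $\ell_j(B\setminus R)\le1-\eta$. The excluded indices are determined by $R$ and $B\setminus R$. The chain rule for entropy thus gives
$$\log_2|\mathcal B_2|=H(B\mid R)\le n-\mathbb E\,\#\{\text{excluded indices}\}.$$

Now fix $B$ and a heavy index $j$, and put $K=I-V_B\succeq\eta I$. For $V\succeq0$ we have $K^{-1}-K^{-1}VK^{-1}\preceq(K+V)^{-1}\preceq K^{-1}$. Hence
$$0\le\ell_j(B)-\ell_j(B\setminus R)\le v_j^{\mathsf T}K^{-1}V_{B\cap R}K^{-1}v_j.$$
The right side has mean at most $\epsilon/\eta^2=\eta/4$. With probability at least $1/2$ it is below $\eta/2$, and then $\ell_j(B\setminus R)>1-\eta$.

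This event depends only on $R\cap B$, so it is independent of the event $j\in R$. Thus $j$ is excluded with probability at least $\epsilon/2$, and $\log_2|\mathcal B_2|\le n-\eta^3n/64$. Adding the three counts proves the lemma. ∎

We return to Part 3. Put $\eta=(1-\rho)/2$ and $n=\lfloor\eta M/4\rfloor\le M/8$. A support with fewer than $M/4$ elements outside $[n]$ has size below $3M/8$. There are at most $2^Me^{-M/32}$ such sets.

For the remaining supports, fix the set $C=S\setminus[n]$, so that $|C|\ge M/4$. Let $\mathcal B$ consist of the sets $B\subseteq[n]$ for which $C\cup B$ is the support of a $\rho$-attractor. Put $a_j=\xi_j-\bar\xi_C$ and $W_B=\sum_{j\in B}a_ja_j^{\mathsf T}$. For every $B\subseteq[n]$,
$$J_{C\cup B}=J_C+W_B-\frac{\big(\sum_{j\in B}a_j\big)\big(\sum_{j\in B}a_j\big)^{\mathsf T}}{|C|+|B|}.$$
The numerator is at most $|B|\,W_B$ in the semidefinite order, and $|B|\le\eta|C|$. Therefore
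$$J_C+\frac{W_B}{1+\eta}\preceq J_{C\cup B}\preceq J_C+W_B.\tag{B.1}$$

Since $\mathcal B$ is nonempty, $J_C\preceq\rho I$, and we may put $v_j=(I-J_C)^{-1/2}a_j$. For $B\in\mathcal B$, the left inequality in (B.1) gives
$$W_B\preceq(1+\eta)(\rho I-J_C)\preceq(1+\eta)\rho\,(I-J_C)\preceq(1-\eta)(I-J_C).$$
This is condition (i). If $\|V_A\|<1$, the right inequality gives $\|J_{C\cup A}\|<1$, so condition (ii) follows from Lemma 2.1(3).

Summing the bound of Lemma B.1 over the at most $2^{M-n}$ sets $C$ gives
$$N_\rho(M)\le2^Me^{-M/32}+3\cdot2^{M-\eta^3n/520}.$$
Finally, $\eta^3n/520\ge(1-\rho)^4M/33280-1$, which yields the stated bound. ∎

### B.5 Theorem 4.1

Let $n,h\ge2$ and $s\ge1$ be integers, and put $k=h^n$ and $r=2^ns$. Let $q$ be a prime power with
$$q\ge\max\{8r,\ 8nh,\ 512\}.\tag{B.2}$$
We choose these parameters in terms of $M$ at the end.

Let $\Lambda=\{0,\dots,h-1\}^n$ and $Y=\mathbb F_q^\Lambda$, so that $|Y|=q^k$. For $\alpha\in\mathbb F_q^n$, define the direction
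$$v_\alpha=(\alpha^\gamma)_{\gamma\in\Lambda}\in Y,\qquad\text{where }\alpha^\gamma=\prod_i\alpha_i^{\gamma_i}\text{ and }0^0=1.$$
The coordinates of $v_\alpha$ include $1,\alpha_1,\dots,\alpha_n$, so these directions are pairwise nonparallel. Let $\mathcal L$ be the set of all affine lines in these directions. It has $\kappa=q^{k+n-1}$ members, and every point lies on $q^n$ of them.

Let $P$ be the symmetric operator that replaces the value of a real function at $y\in Y$ by its expectation at a uniform point of a uniform line of $\mathcal L$ through $y$. Put $\lambda=nh/q\le1/8$.

**Lemma B.2 (Expansion).** The directions $v_\alpha$ span $Y$. On functions of mean zero, the eigenvalues of $P$ lie in $[0,\lambda]$.

*Proof.* For nonzero $u\in Y$, the expression $u\cdot v_\alpha$ is a nonzero polynomial in $\alpha$ of total degree below $nh$. By the Schwartz–Zippel lemma, it vanishes for at most a fraction $\lambda$ of all $\alpha$. In particular, the directions span $Y$.

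Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. The functions $y\mapsto\chi(u\cdot y)$ form an eigenbasis of $P$ over $\mathbb C$, with eigenvalues $\Pr_\alpha(u\cdot v_\alpha=0)$. ∎

Let $\mathcal C$ be the space of functions $f:Y\to\mathbb F_q$ whose restriction to every line of $\mathcal L$ is a polynomial of degree at most $r$.

**Lemma B.3 (Dimension).** $\dim\mathcal C\ge(s+1)^k$.

*Proof.* Let $\Gamma\subseteq\Lambda$ consist of vectors that are all congruent modulo $2$ to the same $b\in\{0,1\}^n$. Their midpoints lie in $\Lambda$, so we can define the polynomial
$$D_\Gamma(y)=\det\big(y_{(\gamma+\gamma')/2}\big)_{\gamma,\gamma'\in\Gamma},\qquad D_\emptyset=1.$$
At $y=v_\alpha$, the entries of this matrix factor as $\alpha^{(\gamma-b)/2}\alpha^{(\gamma'+b)/2}$, so its rank is at most one. Hence the polynomial $D_\Gamma(y+Xv_\alpha)$ has degree at most one in $X$.

Give the variable $y_\gamma$ the weight $\|\gamma\|^2$. The term of the determinant indexed by a permutation $\pi$ has weight
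$$\sum_{\gamma\in\Gamma}\Big\|\frac{\gamma+\pi\gamma}2\Big\|^2=\sum_{\gamma\in\Gamma}\|\gamma\|^2-\frac14\sum_{\gamma\in\Gamma}\|\gamma-\pi\gamma\|^2.$$
Thus $\prod_{\gamma\in\Gamma}y_\gamma$ is the unique monomial of largest weight in $D_\Gamma$, and its coefficient is one.

For $e\in\{0,\dots,s\}^\Lambda$, put
$$F_e=\prod_{b\in\{0,1\}^n}\ \prod_{j=1}^sD_{\{\gamma\in\Lambda\,:\ \gamma\equiv b\ (\mathrm{mod}\ 2),\ e_\gamma\ge j\}}.$$
This product has $r$ factors, so it has degree at most $r$ along every $v_\alpha$ and defines a function in $\mathcal C$. Its unique monomial of largest weight is $\prod_\gamma y_\gamma^{e_\gamma}$. These monomials are distinct, so the polynomials $F_e$ are linearly independent.

To see that they are also independent as functions, choose a basis of $Y$ among the $v_\alpha$. In the corresponding coordinates, each $F_e$ has degree at most $r<q$ in every variable. Such polynomials are determined by their values on $Y$. ∎

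**The patterns.** Index the coordinates by $Y\times\mathbb F_q$. For each line $\ell\in\mathcal L$ and each polynomial function $g$ of degree at most $r$ on $\ell$, store the indicator vector
$$\xi_{\ell,g}=\mathbf 1_{\{(y,\,g(y))\,:\ y\in\ell\}}.$$
This gives $M_0=\kappa q^{r+1}=q^{k+n+r}$ patterns with $q$ ones each. For $M>M_0$, add $M-M_0$ further patterns, each with $q$ ones on its own new coordinates. The dimension is at most $qM$. Set $\beta=4q^{-n-1}$.

**Fixed points.** For $f\in\mathcal C$, let $S_f$ consist of the $\kappa$ patterns $\xi_{\ell,f|_\ell}$. Their mean is
$$x_f=q^{1-k}\,\mathbf 1_{\{(y,\,f(y))\,:\ y\in Y\}}.$$
Each pattern in $S_f$ meets the graph of $f$ in $q$ points. Every other pattern meets it in at most $r\le q/8$ points, because distinct polynomials of degree at most $r$ agree in at most $r$ places. Therefore
$$\beta\langle\xi_\mu,x_f\rangle=\frac4\kappa\quad(\mu\in S_f),\qquad\beta\langle\xi_\mu,x_f\rangle\le\frac1{2\kappa}\quad(\mu\notin S_f).\tag{B.3}$$
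Write $J=J_{S_f}$. By (B.3), we have $x_f\in U_{S_f}$ and $Jx_f=0$. So $x_f$ is a fixed point by Lemma 2.1(1).

**Contraction factor.** The patterns of $S_f$ vanish off the graph of $f$. On the graph, they are the columns of the point–line incidence matrix $B$ of $\mathcal L$. We have $BB^{\mathsf T}=q^{n+1}P$ and $B\mathbf 1=q^n\mathbf 1$. The only nonzero block of $J$ is therefore
$$\beta\Big(BB^{\mathsf T}-\frac1\kappa B\mathbf 1\mathbf 1^{\mathsf T}B^{\mathsf T}\Big)=4\big(P-q^{-k}\mathbf 1\mathbf 1^{\mathsf T}\big).$$
By Lemma B.2, $\|J\|\le4\lambda\le1/2$. Hence $\mathcal X=\{x_f:f\in\mathcal C\}$ consists of $4\lambda$-attractors, and Lemma B.3 gives $\ln|\mathcal X|\ge(s+1)^k$.

**Separation.** Let $f\ne f'$ lie in $\mathcal C$. The cosine similarity $\omega$ of $x_f$ and $x_{f'}$ is the fraction of points at which $f$ and $f'$ agree. Let $E$ be the set on which they differ. Every line of $\mathcal L$ that meets $E$ has at least $q-r$ points in $E$. Together with Lemma B.2, this gives
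$$1-\frac rq\le\frac{\langle\mathbf 1_E,P\mathbf 1_E\rangle}{|E|}\le(1-\omega)+\lambda\omega.$$
Thus $\omega\le2r/q$.

**Retrieval.** Let $x_0=\theta x_f+\eta$ be a randomly corrupted query. The variable $\beta\langle\xi_\mu,J^j\eta\rangle$ is sub-Gaussian with variance proxy $\sigma_j^2$, where
$$\sigma_j=\beta\,2^{-j}\sqrt q\;q^{1-k}=\frac{4\cdot2^{-j}}{\kappa\sqrt q}.$$
By a union bound, the inequalities
$$|\beta\langle\xi_\mu,J^j\eta\rangle|\le\frac1{4\kappa}\qquad\text{for all }\mu\in[M]\text{ and }j\ge0\tag{B.4}$$
fail with probability at most
$$2M\sum_{j\ge0}e^{-4^jq/512}\le4Me^{-q/512}.$$

Assume (B.4), and let $x=\theta'x_f+J^j\eta$ with $\theta'\in[1/2,1]$. By (B.3), the quantity $\beta\langle\xi_\mu-\bar\xi_{S_f},x\rangle$ is at least $-1/(2\kappa)$ for $\mu\in S_f$. For $\mu\notin S_f$, it is at most $-7/(4\kappa)+1/(2\kappa)<-1/\kappa$. So all these points lie in $U_{S_f}$. Induction using Lemma 2.1(1) and $Jx_f=0$ now gives
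$$\mathcal T^j(x_0)=x_f+J^j\eta\qquad(j\ge1).$$
The error after $j$ updates is therefore at most $(4\lambda)^j\|\eta\|$.

**Choice of parameters.** Fix $n$ so large that $b=an+2$ satisfies $(n-1)/b>1/a-\varepsilon$. For each $h$, let $s=\lfloor h^{n-1}/2^n\rfloor$, and let $q$ be the power of two in $[h^b,2h^b)$. Then (B.2) holds for large $h$, and
$$\ln M_0=(k+n+r)\ln q=(b+o(1))\,h^n\ln h.$$
Given $M$, take the largest $h$ with $M_0\le M$. Comparing with $h+1$ shows that $\ln M=(b+o(1))\,h^n\ln h$ as well. For large $M$, the claims of the theorem follow:

- **Contraction.** $4\lambda\le4n\,h^{-an-1}\le(\ln M)^{-a}$.
- **Capacity.** $\ln\ln|\mathcal X|\ge k\ln(s+1)=(n-1+o(1))\,h^n\ln h\ge(1/a-\varepsilon)\ln M$.
- **Separation.** $2r/q\le2h^{-3}=o(1)$.
- **Retrieval.** $q\ge h^{n+2}=\omega(\ln M)$, so $4Me^{-q/512}=M^{-\omega(1)}$.

Finally, $q<2h^b=(\ln M)^{O(1)}$. ∎
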